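\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bs}{B_\star}
\newcommand{\Ts}{T_\star}
\newcommand{\Gs}{\Gamma_\star}
\newcommand{\sgs}{\sigma_\star}
\newcommand{\Vs}{V^\star}
\newcommand{\tO}{\widetilde O}
\newcommand{\hP}{\widehat P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ALG}{\textup{\texttt{VA-SSP}}}

\title{Stochastic Shortest Path with Costs of Any Sign:\\ Minimax Regret and the Price of Being Parameter-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning in stochastic shortest path (SSP) problems whose costs may take both signs and in which some policies may never reach the goal. Let $\Gs^2$ bound the second moment of the total cost of the \emph{optimal} policy. We give an efficient algorithm with a free scale $m$ whose regret over $K$ episodes, with $S$ states and $A$ actions, is $\tO(\bar m SA+K\Gs^2/\bar m)$, where $\bar m=\max\{m,\Gs\}$. Conversely, every algorithm suffers this regret for some $m$, at all values of $\Gs$ simultaneously. This determines, up to logarithms and for every $K\ge1$, all the worst-case guarantees that can be achieved as a function of $\Gs$. In particular, the minimax regret is $\Gs\sqrt{SAK}+\Gs SA$. Its leading factor can be sharpened to the standard deviation of the optimal policy's cost. When all costs are non-positive, we obtain the minimax rate without knowing the scale of the values. The main tool is a multiscale analysis of the value estimates that avoids the usual $S^2A$ term, which for signed costs of unknown scale is not of lower order.
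\end{abstract}

\section{Introduction}

In a stochastic shortest path (SSP) problem, an agent accumulates costs until it enters a goal state, at a time that depends on its own decisions. The planning theory of Bertsekas and Tsitsiklis \cite{BT} allows these costs to have either sign. Many episodic tasks need this freedom: a player scores points until the game is lost, and a robot pays for motion and is paid for deliveries. Adding a constant to all costs does not remove the negative ones harmlessly, because it changes which policy is optimal.

Most of the learning theory for SSP assumes non-negative costs. In that case Tarbouriech et al.\ \cite{EB} asked for algorithms that are minimax, parameter-free and horizon-free, and came close to all three. Write $\Bs$ for the largest optimal value in magnitude and $\Ts$ for the largest expected time-to-goal of the optimal policy. Each of the three properties raises a question in the general model.

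\begin{itemize}
\item \textbf{Question 1: Minimax.} Gains and losses can cancel, so small values no longer imply small fluctuations. Suboptimal policies may fluctuate without bound. \emph{Is the regret still controlled by the optimal policy alone?}
\item \textbf{Question 2: Parameter-free.} With non-negative costs, zero is an optimistic value for an unexplored state. With signed costs, no such value is available. \emph{What exactly is lost by not knowing the scale of the problem?}
\item \textbf{Question 3: Horizon-free.} With non-negative costs, $\Ts$ can be confined to logarithms. \emph{What is its role in general?}
\end{itemize}

We answer the three questions with upper and lower bounds that match up to logarithms.

\paragraph{Related Work.}
For non-negative costs, the lower bound $\Omega(\Bs\sqrt{SAK})$ of \cite{RCMK} was matched in \cite{CEMR,EB}. The bound of \cite{EB} has an additive term $\Bs S^2A$, which its authors conjectured could be reduced to $\Bs SA$.

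The closest work is by Dann, Wei and Zimmert \cite{DWZ}, who gave the first regret bound for signed costs. They assume that every policy reaches the goal and that a bound on $\Bs$ is known. Their bound scales with the root second moment of the total cost of the \emph{worst} policy. They also show that a learner which does not know the corresponding moment of the optimal policy cannot adapt to it. This leaves open what a learner which does know it can achieve, and what can be achieved with no knowledge of scale. For non-positive costs and unknown $\Bs$, they obtain either $\tO(\Bs S\sqrt{AK})$, or the optimal leading term plus a term of order $\Bs^2S^3A/|\Vs(s_0)|$. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Costs & Source & Regret & Scale needed\\ \hline\hline
$\ge0$ & \cite{EB} & $\Bs\sqrt{SAK}+\Bs S^2A$ & $\Bs$ (removed in \cite{DWZ})\\ \hline
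$\le0$ & \cite{DWZ} & $\Bs S\sqrt{AK}$ & none\\
$\le0$ & Thm.~\ref{thm:rewards} & $\Bs\sqrt{SAK}$ & none\\ \hline
any & \cite{DWZ} & $\Gamma_{\rm all}\sqrt{SAK}+\Gamma_{\rm all}SA+\Bs S^2A$ & $\Bs$\\
any & Cor.~\ref{cor:known} & $\sgs\sqrt{SAK}+\Gs SA$ & $\sgs,\Gs$\\
any & Thm.~\ref{thm:main} & $\bar mSA+K\Gs^2/\bar m$, for any chosen $m$ & none\\ \hline
any & Lower bound, Thm.~\ref{thm:frontier} & $\bar mSA+K\Gs^2/\bar m$, for some $m$ & --\\ \hline
\end{tabular}
\caption{Bounds up to logarithms and the cost perturbation of Sect.~\ref{sec:results}, for $\Bs,\Gs\ge1$. The quantities $\sgs\le\Gs$ are the standard deviation and root second moment of the optimal policy's total cost. $\Gamma_{\rm all}$ is the largest root second moment over all policies, and $\bar m=\max\{m,\Gs\}$.}
\label{tab}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We introduce \ALG{} (Variance-Averse SSP). With a tuned scale, its regret is $\tO(\sgs\sqrt{SAK}+\Gs SA)$, where $\sgs^2$ is the variance of the optimal policy's cost. No other policy enters the bound.
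\item We show that the algorithms obtained by varying the scale form a \textbf{complete class}: the worst-case regret of any learner, as a function of $\Gs$, is matched up to logarithms by one of them.
\item In terms of $\Bs$ and $\Ts$, the minimax rate is $\sqrt{\Bs\Ts SAK}$. Polynomial dependence on the horizon is therefore unavoidable when both signs occur.
\item For non-positive costs we remove the extra $\sqrt S$ of \cite{DWZ}. For non-negative costs, our general bound specializes to the rate conjectured in \cite{EB}.
\end{itemize}

\paragraph{Additional Related Work.}
\emph{Variance-dependent regret.} The bounds of \cite{ZB,ZZD,ZCLD,ZZC} involve a maximum over state-action pairs or policies, or the variance along the learner's own trajectory. They need no tuning, but they depend on suboptimal behavior.

\emph{Burn-in.} Zhang et al.\ \cite{ZCLD} removed the $S^2A$ term for time-inhomogeneous finite-horizon MDPs by using independence between layers. For stationary dynamics, recent bounds still contain this term or a larger one \cite{ZZC,ZZFD}.

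\emph{Borrowed ideas.} A bonus proportional to $1/n$, combined with approximate optimism, is used by Lee and Oh \cite{LO}. Second-order penalties that move the variance onto the comparator appear in \cite{MP,WL}. Monotone one-step updates are analyzed in \cite{EMGM}. Our use of a convex potential in Lem.~\ref{lem:energy} is related to the total-deviation bound of \cite{ZZFD}. The lower bound follows the pattern of Lattimore's Pareto frontier for bandits \cite{Lat} and of \cite{DWZ}.

\section{Preliminaries}

There are $S$ states $\mathcal S$, $A$ actions, an initial state $s_0\in\mathcal S$ and a goal $g\notin\mathcal S$. Playing the pair $i=(s,a)$ produces an outcome $o=(s,c,s')$ with cost $c\in[-1,1]$ and next state $s'\in\mathcal S\cup\{g\}$, drawn afresh from an unknown law $P_i$. For a function $h$ of the outcome, $P_ih$ denotes its mean. Value functions vanish at $g$. For a function $f$ on states, let $\nabla f(o):=f(s')-f(s)$. We write $x_\pm=\max\{\pm x,0\}$. A policy is proper if it reaches $g$ almost surely from every state.

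\begin{assumption}\label{asm}
Some proper stationary deterministic policy $\pi^\star$ has an expected total cost $\Vs$ satisfying $P_i(c+\nabla\Vs)\ge0$ for all pairs $i$.
\end{assumption}

Such a policy is optimal among proper policies. The assumption holds under the conditions of \cite{BT}: a proper policy exists, and each improper stationary policy has infinite cost from some state. By passing to the limit, it also holds if those conditions are met after every positive shift of the costs. This covers non-negative costs with a proper policy; see also \cite{BY}.

Let $C$ and $\tau$ be the total cost and length of a trajectory of $\pi^\star$, and let $\E_s$ denote expectation when it starts from $s$. Define
\[
\Bs=\max_s|\Vs(s)|,\qquad \Ts=\max_s\E_s\tau,\qquad \Gs^2=\max_s\E_sC^2,\qquad \sgs^2=\mathrm{Var}_{s_0}(C).
\]
Then $\Bs\le\Gs$ and $\sgs\le\Gs$. Expanding the square and using the Markov property gives
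\begin{equation}\label{eq:second}
\E_sC^2=\E_s\sum_t c_t\big(c_t+2\Vs(s'_t)\big)\le(1+2\Bs)\,\E_s\sum_t|c_t| .
\end{equation}
Suppose $\Bs\ge1$. Then $\Gs^2\le3\Bs\Ts$ in general, and $\Gs\le2\Bs$ when all costs have the same sign. The same identity with unit costs gives $\E_s\tau^2\le(2\Ts)^2$, so always $\Gs\le2\Ts$.

\paragraph{Learning formulation.}
The agent plays $K$ episodes, each running from $s_0$ to $g$. Its regret $R_K$ is its total cost minus $K\Vs(s_0)$, with $R_K=\infty$ if an episode does not end.

\section{Main Algorithm}

\ALG{} works in phases, which may begin and end in the middle of an episode. A phase has a scale $M$ and a logarithmic parameter $L$. These determine
\[
\rho=\frac{1}{10^4L^3},\qquad b=\frac{5LM}{\rho},\qquad \gamma=M2^{-L},\qquad \psi(x)=x+\frac{\rho}{M}x^2 .
\]
Given a cost perturbation $\eta$, the temporal difference of a vector $V$ is $D_V(o):=c+\eta+\nabla V(o)$. The \emph{score} of a pair is the sum of $\psi(D_V(o))$ over the outcomes observed at that pair in the current phase, evaluated at the current $V$. An empty sum is zero.

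\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm \ALG.} Input: a scale $m\ge2$, $\eta\in(0,1]$ and $\delta\in(0,1)$.\\
Set $M=m$ and $L=\max\{8,\lceil\log_2(SA/\delta)\rceil\}$. Repeat the following phase.
\begin{enumerate}
\item Discard all outcomes. Set $V=-M$ on $\mathcal S$.
\item For at most $2^L$ steps, with $s$ the current state:
 \begin{enumerate}
 \item While every action at $s$ has score greater than $b$: if $V(s)<M$, raise $V(s)$ by $\gamma$; otherwise double $M$ and go to line 3.
 \item Play an action of smallest score and store the outcome. If $g$ is reached, move to $s_0$.
 \end{enumerate}
\item Increase $L$ by one.
\end{enumerate}
\end{minipage}}
\end{center}

The threshold $b$ acts as a bonus $b/n$ for a pair with $n$ samples, so it attracts the agent to poorly known pairs. The quadratic term of $\psi$ repels it from noisy pairs. A Bernstein bonus does the opposite, as it makes noisy pairs more attractive. With our choice, the variance met by the learner cancels in the analysis, and only the variance of $\pi^\star$ remains.

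\begin{remark}[Computational complexity]
Scores can be computed from the counts and the sums of $c$ and $c^2$ for each triple $(s,a,s')$. They are non-increasing in $V(s)$, so line 2(a) can be done by bisection. Each step takes $O(SAL)$ arithmetic operations, and no planning problem is solved.
\end{remark}

\section{Main Results}\label{sec:results}

Let $\Lambda:=\log_2\big(mSAK\Ts/(\eta\delta)\big)$. The notation $O(\cdot)$ hides absolute constants, and $\tO(\cdot)$ also hides powers of $\Lambda$.

\begin{theorem}\label{thm:main}
Let Asm.~\ref{asm} hold and put $\bar m=\max\{m,\Gs\}$. For any inputs and any $K\ge1$, \ALG{} satisfies
\[
R_K=O\Big(\bar m\,SA\,\Lambda^7+\frac{K\Gs^2}{\bar m}+\eta\Ts\,(K+SA\Lambda^7)\Big),
\]
both with probability at least $1-\delta$ and in expectation. If $m\ge2\Gs+4\eta\Ts$, then $\Gs^2$ can be replaced by $\sgs^2$.
\end{theorem}

The last term is handled as in \cite{EB}. Given any bound $\bar T\ge\Ts$, the choice $\eta=1/(K\bar T)$ makes it negligible, and $\bar T$ enters only the logarithms. Without such a bound, $\eta=K^{-q}$ leaves a term in $\Ts$ that vanishes as $K$ grows, for any constant $q>1$.

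\medskip\noindent\textbf{\textit{Proof idea of Thm.~\ref{thm:main}.}}
The difficulty is the error $(\hP-P)V_t$, where $V_t$ depends on the data. The usual union bound costs $S^2A$ times the range of $V_t$. Here the range is $m$, which must be of order $\sqrt{K/(SA)}$ when the scale is unknown, so this would spoil the leading term. We instead write $V_t$ as the final vector minus increments over dyadic time intervals. We then cut each increment into slices at dyadic heights. Three facts control the slices.
\begin{enumerate}
\item A slice of height $\epsilon$ supported on $d$ states costs about $\epsilon d$ in the union bound, and this cost is shared among all pairs.
\item Since $V_t$ is monotone, the products $\epsilon d$ sum to $\tO(mS)$.
\item The variance of a slice along the trajectory, divided by $\epsilon$, is bounded by Bellman errors.
\end{enumerate}
These give an inequality in which the Bellman errors bound themselves. The quadratic term of $\psi$ absorbs the variance that is left.

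\subsection{Regret Bounds for Known Scale}

\begin{corollary}\label{cor:known}
Suppose that $\sigma\ge\sgs$, $\Gamma\ge\max\{\Gs,1\}$ and $\bar T\ge\Ts$ are given. With $\eta=1/(K\bar T)$ and $m=\max\{6\Gamma,\sigma\sqrt{K/(SA)}\}$,
\[
R_K=\tO\big(\sigma\sqrt{SAK}+\Gamma SA\big)
\]
with probability at least $1-\delta$ and in expectation.
\end{corollary}

This follows by substitution in Thm.~\ref{thm:main}. We record three cases.

\smallskip\noindent$\Box$ \textbf{\textit{A reliable optimal policy.}}
If $\sgs=0$ is known, the regret is polylogarithmic in $K$. This holds however noisy the other policies are and however small their gaps.

\smallskip\noindent$\Box$ \textbf{\textit{Costs of one sign.}}
For $\Bs\ge1$, Eq.~\eqref{eq:second} gives $R_K=\tO(\Bs\sqrt{SAK}+\Bs SA)$, the rate conjectured in \cite{EB}.

\smallskip\noindent$\Box$ \textbf{\textit{Costs of both signs.}}
For $\Bs\ge1$ and $K\ge SA$, Eq.~\eqref{eq:second} gives $R_K=\tO(\sqrt{\Bs\Ts SAK})$. This is tight.

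\begin{theorem}\label{thm:horizon}
Let $S\ge3$, $A\ge2$, $B\ge2$, $\bar T\ge\max\{2S,4B\}$ and $K\ge SA\bar T/B$. Every algorithm has $\E R_K=\Omega(\sqrt{B\bar TSAK})$ on some instance with $\Bs\le B$ and $\Ts\le\bar T$ in which all policies are proper.
\end{theorem}

\subsection{Regret Bounds for Unknown Scale}

Fix $S,A,K$ and $\bar T$, all of which the learner may know. The \emph{profile} $\mathcal R(\Gamma)$ of an algorithm is the supremum of $\E R_K$ over instances that satisfy Asm.~\ref{asm} with $\Gs\le\Gamma$ and $\Ts\le\bar T$. Put
\[
\Phi_m(\Gamma):=\max\{m,\Gamma\}\,SA+\frac{K\Gamma^2}{\max\{m,\Gamma\}} .
\]

\begin{theorem}[Complete class]\label{thm:frontier}
Let $S(A-1)\ge8$ and $K\ge1$.
\begin{enumerate}
\item[(i)] For each $m\ge2$, \ALG{} with $\eta=1/(K\bar T)$ has $\mathcal R(\Gamma)=\tO(\Phi_m(\Gamma))$ for all $\Gamma$.
\item[(ii)] For each algorithm with $\mathcal R(0)<\infty$, there is an $m\ge2$ such that $\mathcal R(\Gamma)=\Omega(\Phi_m(\Gamma))$ for all $\Gamma\ge2$ with $\Gamma^2+S\le\bar T$.
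\end{enumerate}
\end{theorem}

Minimizing over $m$ shows that the minimax regret is $\Gamma\sqrt{SAK}+\Gamma SA$ up to logarithms, for every $K$. The theorem also prices a wrong guess of the scale. For $K\ge SA$, the choice $m=2\sqrt{K/(SA)}$ needs no knowledge of scale and gives $\tO((1+\Gs^2)\sqrt{SAK})$. The square is necessary: an algorithm with $\mathcal R(2)=O(\sqrt{SAK})$ has $\mathcal R(\Gamma)=\Omega(\min\{\Gamma^2\sqrt{SAK},\Gamma K\})$.

This loss disappears when the agent only collects rewards, because the collected reward can be used to set the scale.

\begin{theorem}[Non-positive costs]\label{thm:rewards}
Let Asm.~\ref{asm} hold, let all costs lie in $[-1,0]$, and put $B=\max\{\Bs,1\}$. Run \ALG{} with $m=8$ and one more rule: as soon as the reward $-\sum_tc_t$ of the current phase exceeds $M\sqrt{SAK}$, double $M$ and go to line 3. With probability at least $1-\delta$,
\[
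R_K=O\big(B\sqrt{SAK}\,\Lambda^7+\eta\Ts BK\big).
\]
\end{theorem}

The leading term is minimax up to logarithms (App.~\ref{app:lower}).

\section{Conclusion}

For SSP with costs of any sign, the fluctuations of the optimal policy determine the minimax regret, and a one-parameter family of algorithms attains every achievable worst-case profile. Two limitations remain. Our bounds carry seven logarithmic factors and large constants, whereas the leading term of \cite{EB} has one logarithm. Also, as in \cite{EB}, removing the perturbation term entirely requires a loose upper bound on $\Ts$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Until App.~\ref{app:together} we fix one phase and condition on everything before it. Its steps are $t=1,\dots,T$, where $T\le2^L$ is a stopping time. Sums over $t$ include only these steps. At step $t$ the vector is $V_t$, the pair is $i_t$, the outcome is $o_t=(s_t,c_t,s'_t)$, and $P_t:=P_{i_t}$. We have $s_{t+1}=s'_t$, except that $s_{t+1}=s_0$ when $s'_t=g$.

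Let $N_t$ count the earlier plays of $i_t$ in the phase, and let $n_t=\max\{N_t,1\}$. We may assume that each pair reads its outcomes from its own independent i.i.d.\ sequence. The empirical law of the first $n$ outcomes of pair $i$ is $\hP_{i,n}$.

We will use the following facts repeatedly. We have $L\ge8$, $2^L\ge SA$, and $n\gamma\le M$ for $n\le2^L$. If $\|V\|_\infty\le M$, then $|D_V|\le3M$. The function $\psi$ is increasing and $2$-Lipschitz on $[-4M,4M]$. For each pair $i$,
\begin{equation}\label{eq:harm}
\sum_{t:\,i_t=i}1/n_t\le2+L\ln2\le L .
\end{equation}
Finally, $e^x\le1+x+x^2$ on $[-1,1]$, so any random variable with $|X|\le1$ satisfies
\begin{equation}\label{eq:exp}
\E\exp\big(X-\E X-\E X^2\big)\le1 .
\end{equation}

\subsection{High-Probability Event}

\paragraph{Slices.}
Let $z_0=0$ and $z_l=2^{l-1}\gamma$ for $1\le l\le L+2$, so that $z_{L+2}=2M$. Define
\[
\epsilon_l=z_l-z_{l-1},\qquad \chi_l(x)=\min\{x,z_l\}-\min\{x,z_{l-1}\},\qquad
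F(x)=\frac1{L+2}\sum_l\int_0^x\frac{\chi_l(v)}{\epsilon_l}\,dv .
\]
Then $\sum_l\epsilon_l=2M$ and $0\le F'\le1$. For $x\in\gamma\mathbb Z\cap[0,2M]$,
\begin{equation}\label{eq:slices}
\sum_l\chi_l(x)=x,\qquad \sum_l\epsilon_l\,\mathbb I[\chi_l(x)>0]\le2x .
\end{equation}

\paragraph{Atoms.}
An \emph{atom} is a function $h$ of the outcome, with a height $\epsilon_h\ge|h|$ and a dimension $d_h\ge1$. There are two kinds.
\begin{itemize}
\item A \emph{root atom} is $h=D_V$ with $V\in(\gamma\mathbb Z\cap[-M,M])^{\mathcal S}$. It has $\epsilon_h=3M$ and $d_h=S$.
\item A \emph{slice atom of index $l$} is $h=\nabla f$ with $f\in(\gamma\mathbb Z\cap[0,\epsilon_l])^{\mathcal S}$ nonzero and $f(g)=0$. It has $\epsilon_h=\epsilon_l$ and $d_h=|\mathrm{supp}f|$.
\end{itemize}
There are at most $(L+2)(S2^L)^d+2^{(L+2)d}\le2^{4Ld}$ atoms of dimension $d$.

A \emph{block of level $j$}, for $0\le j<L$, is an integer interval $((p-1)2^j,p2^j]\subseteq[1,2^L]$. There are fewer than $2^{L+1}$ blocks.

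\begin{lemma}\label{lem:events}
Each of the following events has probability at least $1-e^{-3L}$.
\begin{itemize}
\item[$\mathcal E_1$:] For every atom $h$ there are numbers $Z_i(h)\ge0$ with $\sum_iZ_i(h)\le6Ld_h$ such that, for all $i$ and $1\le n\le2^L$,
\[
\max\Big\{|(\hP_{i,n}-P_i)h|,\ \frac{|(\hP_{i,n}-P_i)h^2|}{\epsilon_h}\Big\}\le\frac{\rho P_ih^2}{\epsilon_h}+\frac{\epsilon_h(2L+Z_i(h))}{\rho n}.
\]
\item[$\mathcal E_2$:] For every slice atom $h=\nabla f$ of index $l$, every block $I$ and every $G\in\{\mathrm{id},F\}$, the function $\phi=\nabla[G(z_{l-1}+f)]$ satisfies
\[
\sum_{t\in I}\big(P_t\phi-\phi(o_t)\big)\le\rho\sum_{t\in I}\frac{P_th^2}{\epsilon_h}+\frac{8L\epsilon_hd_h}{\rho}.
\]
\item[$\mathcal E_3$:] $\sum_t\big(D_{V_t}(o_t)-P_tD_{V_t}\big)\le\frac{\rho}{28M}\sum_tP_tD_{V_t}^2+84LM/\rho$.
\item[$\mathcal E_4$:] $\sum_t\big(c_t+\nabla\Vs(o_t)\big)\ge-(1+2\Bs)\sqrt{6L2^L}$.
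\end{itemize}
\end{lemma}

\begin{proof}
For $\mathcal E_1$, fix $h$. Let $W_i$ be the average of
\[
\exp\big(\rho n(\hP_{i,n}-P_i)\phi-\rho^2nP_ih^2/\epsilon_h^2\big)
\]
over $1\le n\le2^L$ and $\phi\in\{\pm h/\epsilon_h,\pm h^2/\epsilon_h^2\}$. The $W_i$ are independent, and $\E W_i\le1$ by \eqref{eq:exp}. Set $Z_i(h)=\ln(1+W_i/(SA))$. Each exponent above is at most $\ln(4\cdot2^LSA)+Z_i(h)\le2L+Z_i(h)$, which is the stated deviation bound. Moreover,
\[
\E\exp\Big(\sum_iZ_i(h)\Big)\le\Big(1+\frac1{SA}\Big)^{SA}\le e .
\]
By Markov's inequality, the probability that some atom has $\sum_iZ_i(h)>6Ld_h$ is at most $\sum_{d\ge1}2^{4Ld}e^{1-6Ld}\le e^{-3L}$.

For $\mathcal E_2$, note that $|\phi|\le|h|$. Apply \eqref{eq:exp} conditionally to $-\rho\phi(o_t)/\epsilon_h$ at each step of $I$. A fixed choice of $(h,I,G)$ then fails with probability at most $e^{-8Ld_h}$, and $2^{L+2}\sum_{d\ge1}2^{4Ld}e^{-8Ld}\le e^{-3L}$.

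For $\mathcal E_3$, apply \eqref{eq:exp} to $\rho D_{V_t}(o_t)/(28M)$, using that $V_t$ is determined before $o_t$. The bound for $\mathcal E_4$ is the Azuma--Hoeffding inequality together with Asm.~\ref{asm}.
\end{proof}

\subsection{Approximate Optimism}

The parameter $\kappa$ below is needed only for Thm.~\ref{thm:rewards}.

\begin{lemma}\label{lem:opt}
Let $\kappa=1$, or let $\kappa\in(0,1]$ if all costs are non-positive. Suppose that $M\ge2\kappa\Gs+4\eta\Ts$. With probability at least $1-e^{-3L}$, throughout the phase we have $V<M$ and
\[
V(s_0)\le\kappa\Vs(s_0)+2\kappa^2\sgs^2/M+3\eta\Ts+\gamma .
\]
\end{lemma}

\begin{proof}
Let $v(s)$ and $\omega(s)$ be the mean and variance of $\kappa C+\eta\tau$ from $s$. The root second moment of this variable is at most $M/2$, so $|v|\le M/2$ and $\omega\le M^2/4$. Write $\widetilde D_f=\kappa c+\eta+\nabla f\ge D_f$. Fix $s$ and let $P=P_{s,\pi^\star(s)}$. Then $P\widetilde D_v=0$, and the law of total variance gives $P\nabla\omega=-P\widetilde D_v^2$.

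Set $\lambda=8\rho/M$ and $U=v+\lambda(3\omega-\omega^2/M^2)$. Then $-M/2\le U\le v+\omega/M\le3M/4$. We have
\begin{align*}
P\widetilde D_U&=\lambda\Big(3-\frac{2\omega(s)}{M^2}\Big)P\nabla\omega-\frac{\lambda}{M^2}P(\nabla\omega)^2\le-\lambda\Big(P\widetilde D_v^2+\frac{P(\nabla\omega)^2}{M^2}\Big),\\
P\widetilde D_U^2&\le2P\widetilde D_v^2+18\lambda^2P(\nabla\omega)^2\le2\Big(P\widetilde D_v^2+\frac{P(\nabla\omega)^2}{M^2}\Big).
\end{align*}
Thus $x=\rho\widetilde D_U/M$ satisfies $P(x+4x^2)\le0$. Since $|x|\le1/2$, we have $e^{x+x^2}\le1+x+4x^2$, and therefore $P\exp(\rho\psi(\widetilde D_U)/M)\le1$. Apply Ville's inequality at each state. With probability at least $1-Se^{-4L}\ge1-e^{-3L}$, every partial sum of $\psi(\widetilde D_U)$ at every pair $(s,\pi^\star(s))$ is at most $4LM/\rho$.

On this event we show by induction that $V\le U+\gamma$. It holds initially. Suppose that it holds and that $V(s)>U(s)$. Then $D_V\le\widetilde D_U+\gamma$ on outcomes from $s$. The score of $(s,\pi^\star(s))$ is thus at most $4LM/\rho+2M\le b$, and $V(s)$ is not raised. So every raise preserves $V\le U+\gamma<M$.

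To conclude, use $v(s_0)\le\kappa\Vs(s_0)+\eta\Ts$, $\omega(s_0)\le2\kappa^2\sgs^2+8\eta^2\Ts^2$ and $M\ge4\eta\Ts$.
\end{proof}

\subsection{Interval Decomposition and Notation}

From here through Lem.~\ref{lem:cost} we assume $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, and the argument is deterministic. Put
\[
\beta:=MSAL^3/\rho=10^4MSAL^6 .
\]
Set $V_t=V_T$ for $T<t\le2^L$. For $0\le j\le L$, let $t_j=2^j\lceil t/2^j\rceil$, so that $t_0=t$ and $V_{t_L}=V_T$. For a block $I$ of level $j$, the vector
\[
\Delta_I:=V_{t_{j+1}}-V_{t_j}\ge0
\]
is the same for all $t\in I$. It is either zero or the increase of $V$ over the next block of that level. Since $V$ is monotone and stays in $[-M,M]$, each level contributes at most $2MS$ to the sum
\begin{equation}\label{eq:mass}
\sum_I\|\Delta_I\|_1\le2MSL .
\end{equation}
Let $\mathcal H_I$ consist of the slice atoms $\nabla[\chi_l(\Delta_I)]$ with $\chi_l(\Delta_I)\ne0$. By \eqref{eq:slices},
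\begin{equation}\label{eq:atoms}
\nabla\Delta_I=\sum_{h\in\mathcal H_I}h,\qquad\sum_{h\in\mathcal H_I}\epsilon_h\le2M,\qquad\sum_{h\in\mathcal H_I}\epsilon_hd_h\le2\|\Delta_I\|_1 .
\end{equation}
Let $\mathcal H_t$ collect, with multiplicity, the atoms of the $L$ blocks that contain $t$. Let $h_0=D_{V_T}$, a root atom. Define
\[
e_{t,j}=P_tD_{V_{t_j}},\qquad w_t=\frac{P_th_0^2}{M},\qquad u_t=\sum_{h\in\mathcal H_t}\frac{P_th^2}{\epsilon_h},\qquad
r_t=\sum_{h\in\mathcal H_t\cup\{h_0\}}\frac{\epsilon_h(2L+Z_{i_t}(h))}{\rho n_t}.
\]
The \emph{energy} of a block is $\cQ_I=\sum_{t\in I}\sum_{h\in\mathcal H_I}P_th^2/\epsilon_h$. The total energy is $\cQ=\sum_I\cQ_I=\sum_tu_t$.

\begin{lemma}\label{lem:r}
$\sum_tr_t\le36\beta$.
\end{lemma}

\begin{proof}
The heights appearing in $r_t$ sum to at most $2ML+3M\le3ML$. By \eqref{eq:harm}, the terms with $2L$ contribute at most $6\beta$.

By \eqref{eq:harm} and $\mathcal E_1$, the terms with $Z$ contribute at most $6L^2\epsilon_hd_h/\rho$ for each atom of each block, and the same for $h_0$. By \eqref{eq:mass} and \eqref{eq:atoms}, these products $\epsilon_hd_h$ sum to at most $4MSL+3MS\le5MSL$. This gives at most $30\beta$.
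\end{proof}

\subsection{Bounding the Bellman Error}

Define $\xi_t=9L\rho u_t+2r_t+b/n_t$ and $y_t=\xi_t-e_{t,0}$.

\begin{lemma}\label{lem:bellman}
For all $t\le T$ and $0\le j\le L$, we have $y_t\ge\rho w_t/7\ge0$ and $(e_{t,j})_-\le21y_t+\xi_t$.
\end{lemma}

\begin{proof}
Fix $t$, $j$ and $n\in[n_t,2^L]$. Write $\hP=\hP_{i_t,n}$ and $D=D_{V_{t_j}}$. The difference $h_0-D$ is the sum of a subfamily of $\mathcal H_t$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
(h_0-D)^2\le2ML\sum_{h\in\mathcal H_t}h^2/\epsilon_h .
\end{equation}
Applying $\mathcal E_1$ to each atom gives
\[
|\hP D-e_{t,j}|\le\rho\Big(\frac{w_t}3+u_t\Big)+r_t,\qquad
\frac{\hP(h_0-D)^2}{M}\le2L(2u_t+r_t),\qquad
\Big|\frac{\hP h_0^2}{M}-w_t\Big|\le\rho w_t+3r_t .
\]
Combine these with $\frac12h_0^2-(h_0-D)^2\le D^2\le2h_0^2+2(h_0-D)^2$. Since $\frac{1-\rho}2-\frac13\ge\frac17$, we obtain
\begin{equation}\label{eq:two}
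\frac{\rho w_t}7-9L\rho u_t-2r_t\ \le\ \hP\psi(D)-e_{t,j}\ \le\ 3\rho w_t+9L\rho u_t+2r_t .
\end{equation}

The pair played at step $t$ has score at most $b$. If $N_t\ge1$, the left inequality with $j=0$ and $n=n_t$ gives $y_t\ge\rho w_t/7$. If $N_t=0$, the same bound follows from $e_{t,0}+\rho w_t/7\le4M\le b$.

For the second claim, suppose first that $V_{t_j}(s_t)=V_t(s_t)$. Since $V_{t_j}\ge V_t$, we get $e_{t,j}\ge e_{t,0}\ge-y_t$.

Otherwise, consider the raise that brought $V(s_t)$ to the value $V_{t_j}(s_t)$. It happened after step $t$, when $i_t$ had some number $n\ge n_t$ of samples. Just before it, the vector $V'$ satisfied $V'\le V_{t_j}$ and $V'(s_t)=V_{t_j}(s_t)-\gamma$. Hence $D_{V'}\le D+\gamma$ on outcomes from $s_t$. The score of $i_t$ exceeded $b$ at that moment, so $n\hP\psi(D)>b-2n\gamma\ge0$. The right inequality of \eqref{eq:two} now gives $e_{t,j}\ge-3\rho w_t-\xi_t\ge-21y_t-\xi_t$.
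\end{proof}

\subsection{Bounding the Energy}

Let $X=L\rho\cQ$, $Y=\sum_ty_t$ and $\Xi=\sum_t\xi_t$. By \eqref{eq:harm}, $\sum_tb/n_t\le\beta$. With Lem.~\ref{lem:r} this gives
\begin{equation}\label{eq:xi}
\Xi\le9X+73\beta .
\end{equation}

\begin{lemma}\label{lem:energy}
$X\le Y/50+\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: the net drift of an increment is small.}
Fix a block $I$ and $G\in\{\mathrm{id},F\}$. The function $G(\Delta_I)$ is non-negative and vanishes at $g$, so its value at $s'_t$ is at most its value at $s_{t+1}$. Telescoping gives $\sum_{t\in I}\nabla[G(\Delta_I)](o_t)\le\|\Delta_I\|_1$. Also,
\[
G(x)=\sum_l\big[G(z_{l-1}+\chi_l(x))-G(z_{l-1})\big].
\]
Apply $\mathcal E_2$ to each term and use \eqref{eq:atoms}. This yields
\begin{equation}\label{eq:drift}
\sum_{t\in I}P_t\nabla[G(\Delta_I)]\le\rho\cQ_I+17L\|\Delta_I\|_1/\rho .
\end{equation}
By \eqref{eq:mass}, the right side sums to at most $\rho\cQ+5\beta$ over any set of blocks.

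\emph{Step 2: the downward drift is bounded by Bellman errors.}
For $t$ in a block $I$ of level $j$, we have $P_t\nabla\Delta_I=e_{t,j+1}-e_{t,j}$. Sum \eqref{eq:drift} with $G=\mathrm{id}$ over all blocks of level below $j$. Since $e_{t,0}\le\xi_t$, we get
\[
\sum_te_{t,j}\le\Xi+\rho\cQ+5\beta .
\]
By Lem.~\ref{lem:bellman},
\[
(P_t\nabla\Delta_I)_-\le e_{t,j}+(e_{t,j})_-+(e_{t,j+1})_-\le e_{t,j}+42y_t+2\xi_t .
\]
Summing over $t$ and over the $L$ levels gives
\begin{equation}\label{eq:down}
\sum_I\sum_{t\in I}(P_t\nabla\Delta_I)_-\le L\,(42Y+3\Xi+\rho\cQ+5\beta).
\end{equation}

\emph{Step 3: convexity turns drift into energy.}
Since $0\le\chi_l'\le1$, we have $\int_x^{x'}(\chi_l(v)-\chi_l(x))\,dv\ge\frac12(\chi_l(x')-\chi_l(x))^2$. Therefore
\[
F(x')-F(x)\ge F'(x)(x'-x)+\frac1{2(L+2)}\sum_l\frac{(\chi_l(x')-\chi_l(x))^2}{\epsilon_l}.
\]
Take $x=\Delta_I(s_t)$ and $x'=\Delta_I(s')$, and average under $P_t$. Using $0\le F'\le1$ and $2(L+2)\le3L$, we obtain
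\[
\frac{\cQ_I}{3L}\le\sum_{t\in I}P_t\nabla[F(\Delta_I)]+\sum_{t\in I}(P_t\nabla\Delta_I)_- .
\]
Sum over blocks, using \eqref{eq:drift} with $G=F$ and \eqref{eq:down}. The result is
\[
\cQ\le3L^2(42Y+3\Xi+2\rho\cQ+10\beta).
\]
Multiplying by $L\rho$ and using \eqref{eq:xi} gives $X\le3\cdot10^{-4}(42Y+28X+229\beta)$, which implies the claim.
\end{proof}

\subsection{Regret Decomposition}

\begin{lemma}\label{lem:cost}
If the goal is reached $k$ times in the phase, then $\sum_t(c_t+\eta)\le kV_T(s_0)+85\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:cs}, $P_tD_{V_t}^2\le M(2w_t+4Lu_t)$. By Lem.~\ref{lem:bellman}, $\rho\sum_tw_t\le7Y$. Also $\sum_te_{t,0}=\Xi-Y$. Using $\mathcal E_3$, and then \eqref{eq:xi} and Lem.~\ref{lem:energy},
\[
\sum_tD_{V_t}(o_t)\le\Xi-Y+\frac Y2+\frac X7+\frac{84LM}\rho\le84\beta .
\]
The perturbed cost equals this sum plus
\[
\sum_t\big(V_t(s_t)-V_t(s'_t)\big)=\sum_t\big(V_t(s_t)-V_t(s_{t+1})\big)+\sum_{t:\,s'_t=g}V_t(s_0).
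\]
The first sum on the right telescopes, up to the total increase of $V$. It is therefore at most $2M+2MS\le\beta$. The second is at most $kV_T(s_0)$.
\end{proof}

\subsection{Putting Everything Together}\label{app:together}

Call a phase \emph{good} if $\mathcal E_1,\dots,\mathcal E_4$ hold, together with the conclusion of Lem.~\ref{lem:opt} for $\kappa=1$ whenever that lemma applies. Given the past, a phase is bad with probability at most $5e^{-3L}\le8^{-L}$. Each value of $L$ is used once, so all phases are good with probability at least $1-\delta$. Assume this, and put $\Gamma=\Gs+2\eta\Ts$.

\paragraph{Number of phases.}
By Lem.~\ref{lem:opt}, $M$ is doubled only while $M<2\Gamma$. Hence $M\le\max\{m,4\Gamma\}$, and there are $O(\Lambda)$ doublings. Suppose that a phase lasts all its $2^L$ steps. Lem.~\ref{lem:cost} bounds $\sum_t(c_t+\eta)$ from above, and $\mathcal E_4$ bounds $\sum_tc_t$ from below. Subtracting,
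\begin{equation}\label{eq:time}
\eta2^L\le KM+85\beta+(K+2)\Bs+(1+2\Bs)\sqrt{6L2^L}.
\end{equation}
This forces $L=O(\Lambda)$. So the $K$ episodes end within $O(\Lambda)$ phases, each with $L=O(\Lambda)$.

\paragraph{Regret.}
By Lem.~\ref{lem:cost}, a phase contributes at most $k(V_T(s_0)-\Vs(s_0))+85\beta$ to the regret. There are two cases.
\begin{itemize}
\item If $M\ge2\Gamma$, then $M\ge\bar m$. By Lem.~\ref{lem:opt}, the first term is at most $k(2\sgs^2/\bar m+3\eta\Ts)+M$.
\item If $M<2\Gamma$, the first term is at most $k(M+\Bs)\le3k\Gamma$. When $\Gs\le\eta\Ts$, we have $\Gamma\le3\eta\Ts$. Otherwise $\Gamma\le3\Gs$ and $\bar m\le6\Gs$, so $\Gamma\le18\Gs^2/\bar m$.
\end{itemize}
The second case does not occur if $m\ge2\Gamma$. In every phase $\beta=O((\bar m+\eta\Ts)SA\Lambda^6)$. Summing over phases proves both high-probability bounds.

\paragraph{Expectation.}
Almost surely only finitely many phases are bad. The last bad phase has parameter $L$ with probability at most $8^{-L}$. By its end, at most $2^{L+1}$ steps have been played, with regret at most $2^{L+1}(1+\Bs)$, and the scale lies in $[m,2^Lm]$. The argument above applies to the remaining phases. On this event, $R_K$ is therefore at most $O(2^LL^7)$ times the claimed bound. Since $\sum_L8^{-L}2^LL^7<\infty$, the bounds hold in expectation. \qed

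\section{Proof of Theorem~\ref{thm:rewards}}

The extra rule keeps the length of each phase a stopping time, so Lem.~\ref{lem:events}--\ref{lem:cost} remain valid. We now also require of a good phase the conclusion of Lem.~\ref{lem:opt} for $\kappa=M/(M+8B)$, whenever it applies. Since $6e^{-3L}\le8^{-L}$, all phases are still good with probability at least $1-\delta$. Assume this.

Let $W=-\Vs(s_0)\in[0,B]$. By Asm.~\ref{asm} and $\Vs\le0$, the expected reward collected up to any time is at most $KW$. The total reward is thus finite almost surely, so $M$ is doubled finitely often. By \eqref{eq:time}, all episodes end, and hence $R_K\le KB$. This proves the claim if $K<SA$ or $\eta\Ts>1$. If the total reward exceeds $KB$, then $R_K<0$. We exclude these three cases.

Since $\Gs\le2B$ and $M\ge8$, we have $2\kappa\Gs+4\eta\Ts\le M/2+4\le M$. So Lem.~\ref{lem:opt} applies in every phase, and only the extra rule doubles $M$. It follows that $M\le8+2B\sqrt{K/(SA)}$. As in App.~\ref{app:together}, there are $O(\Lambda)$ phases, each with $L=O(\Lambda)$.

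By \eqref{eq:second}, $\sgs^2\le3BW$. Moreover,
\[
\kappa-\frac{6\kappa^2B}{M}=\frac{M(M+2B)}{(M+8B)^2}\ge\frac{M}{M+32B}.
\]
Consider a phase with reward $J\le M\sqrt{SAK}+1$ in which the goal is reached $k$ times. Lem.~\ref{lem:opt} and Lem.~\ref{lem:cost} give
\[
kW\le\Big(1+\frac{32B}M\Big)\big(J+3k\eta\Ts+86\beta\big).
\]
Its regret is therefore
\[
kW-J=O\big(B\sqrt{SAK}+(M+B)SA\Lambda^6+k\eta\Ts B\big).
\]
Since $(M+B)SA=O(B\sqrt{SAK})$, summing over phases finishes the proof. \qed

\section{Lower Bounds}\label{app:lower}

\paragraph{The instances.}
Arrange the states in a line that starts at $s_0$ and ends at $g$. One action moves to the next state at no cost. The other $N=S(A-1)$ pairs are \emph{arms}. Pulling an arm costs $\pm1$ at random. Independently, it leads to $g$ with probability $1/H$, and otherwise leaves the state unchanged. All policies are proper.

In instance $0$, every arm has mean cost $\varepsilon>0$, so $\Vs=0$ and $\Gs=0$. Instance $i$ differs only in that arm $i$ has mean cost $-\varepsilon$. There the optimal policy walks to arm $i$, if it lies ahead, and pulls it until the episode ends. Thus
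\[
\Vs(s_0)=-\varepsilon H,\qquad\Ts\le S+H,\qquad\Gs^2\le H+2\varepsilon^2H^2 .
\]

\begin{lemma}\label{lem:lower}
Let $\mu\ge1/4$, $\varepsilon=1/(8\mu)$, $H\ge1$ and $HK\ge32\mu^2$. If $\E_0R_K\le\mu N$, then $\E_iR_K\ge HK/(32\mu)$ for some arm $i$.
\end{lemma}

\begin{proof}
Let $\nu_i$ count the pulls of arm $i$. Since $\E_0R_K=\varepsilon\sum_i\E_0\nu_i$, some arm has $\E_0\nu_i\le\mu/\varepsilon$. One pull of this arm contributes $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$ to the Kullback--Leibler divergence between instances $0$ and $i$. The total divergence is at most $4\varepsilon\mu=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $p$ be the fraction of episodes that end through arm $i$. In both instances, $\E p=\E\nu_i/(HK)$. Hence $\E_0p\le8\mu^2/(HK)\le1/4$ and $\E_ip\le3/4$. Finally,
\[
\E_iR_K\ge\varepsilon HK-\varepsilon\,\E_i\nu_i\ge\varepsilon HK/4 .\qedhere
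\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Part (i) follows from Thm.~\ref{thm:main}, because $\Phi_m$ is non-decreasing. For (ii), let $m=\max\{2,\mathcal R(0)/N\}$. Fix $\Gamma$ and put $\mu=\max\{m,\Gamma\}$. Note that $N\ge SA/2$.

\emph{The term $\mu SA$.}
Close the line into a ring. Let every arm cost $1$ and leave the state unchanged, except that one uniformly chosen arm leads to $g$ with probability $1/H$, where $H=\Gamma/2$. Then Asm.~\ref{asm} holds with $\Vs=H$, $\Gs\le\Gamma$ and $\Ts\le S+H$.

Until the first exit, the learner's pulls do not depend on the chosen arm. So an exit occurs within $\lfloor NH/2\rfloor$ pulls with probability at most $1/2$. We may assume that all episodes end almost surely. The first then costs at least $NH/4$ in expectation, and each later one at least $H$. This gives $\mathcal R(\Gamma)\ge NH/4-H\ge N\Gamma/16$. Together with $\mathcal R(\Gamma)\ge\mathcal R(0)$, we obtain $\mathcal R(\Gamma)\ge N\mu/16$.

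\emph{The term $K\Gamma^2/\mu$.}
If $K\Gamma^2<64\mu^2$, this term is below $64\mu$ and is covered by the previous bound. Otherwise apply Lem.~\ref{lem:lower} with $H=\Gamma^2/2$. Instance $0$ has regret at most $\mathcal R(0)\le\mu N$. Instance $i$ has $\Gs^2\le H(1+\Gamma^2/(64\mu^2))\le\Gamma^2$ and $\Ts\le\bar T$. Hence $\mathcal R(\Gamma)\ge K\Gamma^2/(64\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Use a line with $\lfloor S/3\rfloor$ positions, so that $N=\lfloor S/3\rfloor(A-1)=\Omega(SA)$. Give each position two extra states, labeled $+$ and $-$. Unused states lead directly to $g$ at no cost.

A pull now costs nothing and moves to the extra state given by its random sign. There, every action costs that sign, and the excursion ends with probability $2/B$ per step. When it ends, the agent goes to $g$ with probability $1/H$ and otherwise returns to its position. The divergences are unchanged, and all expected regrets are multiplied by $B/2$.

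Take $H=\bar T/(4B)\ge1$ and $\mu=\sqrt{HK/(32N)}$. Since $K\ge2NH$, we have $\mu\ge H/4$, and so $\varepsilon H\le1$. Therefore $\Bs\le(1+\varepsilon H)B/2\le B$ and $\Ts\le S+(H+1)B\le\bar T$. By the proof of Lem.~\ref{lem:lower}, some instance has expected regret at least
\[
\frac B2\min\Big\{\mu N,\frac{HK}{32\mu}\Big\}=\frac B2\sqrt{\frac{HNK}{32}}=\Omega\big(\sqrt{B\bar TSAK}\big).\qedhere
\]
\end{proof}

\paragraph{Non-positive costs.}
Take a line with $S-1$ positions and $N=(S-1)(A-1)\ge2$ arms. Each arm leads, at no cost, either to $g$ or to one extra state. That state has cost $-1$ and leads to $g$ with probability $1/B$ per step. An episode is then a round of an $N$-armed Bernoulli bandit with expected rewards scaled by $B$. The bandit lower bound $\Omega(\sqrt{NK})$ for $K\ge N$ \cite{ACFS} gives regret $\Omega(B\sqrt{SAK})$, which matches Thm.~\ref{thm:rewards}.

\end{document}
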